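# OUTAGE CONSTRAINED MAX-MIN BEAMFORMING FOR MISO INTERFERENCE CHANNEL: EXACT COMPLEXITY THRESHOLDS FOR RANK-ONE DIRECT LINKS AND FOR TOEPLITZ COVARIANCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a Rayleigh fading multiple-input single-output interference channel, the rate supported at outage tolerance $\epsilon$ is $\ln(1+\xi S)$, where $S$ is the mean signal power and $\xi$ is an implicit function of the interference. This paper asks whether $\xi^{-1/2}$ is a norm of the noise and interference amplitudes, as its counterpart under perfect channel knowledge is. With two or more interferers, it is a norm exactly when $\epsilon\le 3/4$. The same constant is a complexity threshold. If the direct-link covariances have rank one, max-min beamforming is solvable to any accuracy in polynomial time for $\epsilon\le3/4$, whatever the cross-link covariances. For every $\epsilon>3/4$ it is NP-hard, already with two antennas. When the number of antennas is unrestricted, we determine its best polynomial-time approximation factor, assuming $\mathrm P\ne\mathrm{NP}$. We also determine this factor when all covariances are Toeplitz, of any rank. It is $\epsilon/[(1-\epsilon)\ln\frac1{1-\epsilon}]$, the factor given by the Kandukuri–Boyd certainty-equivalent bounds.

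**Index Terms**— Interference channel, outage probability, transmit beamforming, hidden convexity, hardness of approximation

## 1. INTRODUCTION

Coordinated beamforming is commonly studied in the multiple-input single-output interference channel (MISO IFC). With instantaneous channel state information (CSI), convex optimization decides whether a given rate tuple is achievable [1, 2]. The reason is that the square root of the interference-plus-noise power is a norm, while a phase rotation makes the signal amplitude linear.

When the transmitters know only the channel covariances, the rate constraints become outage constraints. Li, Chang, Lin and Chi [3] absorbed each of these into an implicit function $\xi_i$, whose reciprocal plays the role of interference plus noise. They used this analogy with the CSI case to design a pricing algorithm for the weighted sum rate. Later work showed that the max-min rate problem is polynomial-time solvable with one antenna and NP-hard with two or more [4]. The efficient multi-antenna methods in [3, 5, 6] guarantee stationarity, but no approximation ratio. Another approach replaces each fading power by its mean. Kandukuri and Boyd [7] bounded the error of this *certainty-equivalent* model, and [8] applied the model to beamforming under a weighted sum power constraint. These works leave open which multi-antenna instances can be solved globally, and whether the certainty-equivalent guarantee can be improved.

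In this paper, we ask whether the analogy in [3] extends to the property that makes the CSI problem easy: is $\xi_i^{-1/2}$ a norm? With at least two interferers, it is one if and only if $\epsilon\le3/4$. Convexity at high reliability is a known phenomenon for other chance constraints [9, 10]. Here the critical level is exact, does not depend on the number of users, and separates polynomial time from NP-hardness. Our results refine the NP-hardness theorem of [4] into a dichotomy in $\epsilon$ and the rank of the direct links. We then find the exact approximation thresholds of two hard classes, with the number of antennas unrestricted. These are rank-one direct links with $\epsilon>3/4$, and Toeplitz covariances with any $\epsilon$.

## 2. SIGNAL MODEL AND PROBLEM STATEMENT

There are $K$ transmitter-receiver pairs. Transmitter $i$ uses a beamformer $\boldsymbol w_i\in\mathbb C^{N_t}$ with $\|\boldsymbol w_i\|^2\le P_i$. The channels $\boldsymbol h_{ki}\sim\mathcal{CN}(\mathbf 0,\mathbf Q_{ki})$ from transmitter $k$ to receiver $i$ are independent, and $\mathbf Q_{ii}\neq\mathbf 0$. Receiver $i$ has noise variance $\sigma_i^2>0$ and treats interference as noise. A rate $R_i$ is supported if

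$$\mathrm{Prob}\left\{\ln\Big(1+\frac{|\boldsymbol h_{ii}^H\boldsymbol w_i|^2}{\sigma_i^2+\sum_{k\ne i}|\boldsymbol h_{ki}^H\boldsymbol w_k|^2}\Big)<R_i\right\}\le\epsilon. \tag{1}$$

Put $\rho=1-\epsilon$ and $c=\ln(1/\rho)$. By [7] and [3, Sec. 4.1], (1) holds if and only if $R_i\le\ln(1+\xi_i\boldsymbol w_i^H\mathbf Q_{ii}\boldsymbol w_i)$, where $\xi_i>0$ is the unique solution of

$$\sigma_i^2\xi_i+\sum_{k\ne i}\ln(1+\xi_i\boldsymbol w_k^H\mathbf Q_{ki}\boldsymbol w_k)=c. \tag{2}$$

We call $\xi_i\boldsymbol w_i^H\mathbf Q_{ii}\boldsymbol w_i$ the effective signal-to-interference-plus-noise ratio (SINR), and consider

$$\Gamma^\star=\max_{\|\boldsymbol w_i\|^2\le P_i,\ i=1,\dots,K}\Gamma(\boldsymbol w),\qquad \Gamma(\boldsymbol w)=\min_i\ \xi_i\boldsymbol w_i^H\mathbf Q_{ii}\boldsymbol w_i. \tag{3}$$

The max-min rate is $\ln(1+\Gamma^\star)$. Problem (3) also describes the whole rate region: positive rates $(R_i)$ are achievable if and only if $\Gamma^\star\ge1$ after each $\mathbf Q_{ii}$ is divided by $e^{R_i}-1$.

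In complexity statements, $\epsilon\in(0,1)$ is a fixed rational number and the data are rational. An algorithm has *factor* $\theta$ if it returns a feasible $\boldsymbol w$ with $\Gamma(\boldsymbol w)\ge\Gamma^\star/\theta$. A class of instances has *approximation threshold* $\theta$ if every fixed factor above $\theta$ is attainable in polynomial time, while attaining any fixed factor below $\theta$ is NP-hard.

## 3. THE PROBLEM NATURE

### 3.1. The Effective Interference Amplitude

For $\boldsymbol a=(a_0,\dots,a_n)\in\mathbb R^{n+1}$, define

$$F(\boldsymbol a)=a_0^2+\sum_{j=1}^nf(a_j),\qquad f(s)=\ln(1+s^2).$$

For $\boldsymbol a\ne\mathbf 0$, let $\nu(\boldsymbol a)>0$ solve $F(\boldsymbol a/\nu(\boldsymbol a))=c$, and set $\nu(\mathbf 0)=0$. Then (2) reads

$$\xi_i^{-1/2}=\nu(\boldsymbol a_i(\boldsymbol w)),\qquad \boldsymbol a_i(\boldsymbol w)=\big(\sigma_i,\ \{\|\mathbf Q_{ki}^{1/2}\boldsymbol w_k\|\}_{k\ne i}\big). \tag{4}$$

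The function $\nu$ is continuous and positively homogeneous. It depends only on the $|a_j|$ and is nondecreasing in each of them. The inequalities $\ln(1+\|\boldsymbol a\|^2)\le F(\boldsymbol a)\le\|\boldsymbol a\|^2$ give the bounds of [7] in the form

$$\frac\rho\epsilon\|\boldsymbol a\|^2\le\nu(\boldsymbol a)^2\le\frac1c\|\boldsymbol a\|^2. \tag{5}$$

We will repeatedly use

$$f'(s)=\frac{2s}{1+s^2},\qquad f''(s)=\frac{2(1-s^2)}{(1+s^2)^2},\qquad \frac{f'(s)^2}{f''(s)}=\frac{2s^2}{1-s^2}. \tag{6}$$

Since $f$ is convex on $[-1,1]$, the set $\{F\le c\}$ is convex for $\epsilon\le1/2$. The following theorem shows how far this persists.

**Theorem 1** *If $\epsilon\le3/4$, then $\nu$ is a norm for every $n$. If $\epsilon>3/4$ and $n\ge2$, it is not a norm.*

*Proof:* Let $\epsilon\le3/4$. By the implicit function theorem, $\nu$ is smooth away from the origin. By homogeneity, it suffices to show that $\nabla^2\nu(\boldsymbol a)\succeq\mathbf 0$ when $F(\boldsymbol a)=c$. Since $\nabla^2\nu(\boldsymbol a)\boldsymbol a=\mathbf 0$, we need only consider directions $\boldsymbol d$ with $\nabla F(\boldsymbol a)^T\boldsymbol d=0$. For these, differentiating the defining equation twice gives

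$$\boldsymbol d^T\nabla^2\nu(\boldsymbol a)\boldsymbol d=\frac{\sum_jF_{jj}d_j^2}{\boldsymbol a^T\nabla F(\boldsymbol a)},$$

where subscripts on $F$ denote partial derivatives. The denominator is positive. The numerator is nonnegative if $a_j^2\le1$ for all $j\ge1$.

Otherwise, say $x=a_1^2>1$, and put $X=\sum_{j\ne1}a_j^2$, including $j=0$. Then $(1+x)(1+X)\le e^c\le4$, so $X\le(3-x)/(1+x)\le1/x<1$. Thus $F_{jj}>0$ for $j\neq1$, and (6) gives

$$\sum_{j\ne1}\frac{F_j^2}{F_{jj}}\le\frac{2X}{1-X}\le\frac2{x-1}\le\frac{F_1^2}{|F_{11}|}.$$

By the Cauchy–Schwarz inequality,

$$F_1^2d_1^2=\Big(\sum_{j\ne1}F_jd_j\Big)^2\le\frac{F_1^2}{|F_{11}|}\sum_{j\ne1}F_{jj}d_j^2.$$

Hence the numerator is again nonnegative.

Now let $\epsilon>3/4$, and choose $\tau>1$ with $(\tau+1/\tau)^2=1/\rho$. The identity

$$(1+a^2)(1+b^2)=(a+b)^2+(ab-1)^2 \tag{7}$$

shows that $\nu=1$ at $(0,\tau,1/\tau)$ and at $(0,1/\tau,\tau)$, while $\nu>1$ at their midpoint. ■

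Above $3/4$, the failure of the triangle inequality can be measured exactly. For each integer $m$ with $2\le m\le\log_2(1/\rho)$, let $\tau_m>1$ solve

$$(1+\tau^2)(1+\tau^{-2})^{m-1}=1/\rho. \tag{8}$$

There is exactly one such root: the left side equals $2^m$ at $\tau=1$, decreases until $\tau^2=m-1$, and then increases to infinity. Define

$$\theta_1(\epsilon)=\max_{2\le m\le\log_2(1/\rho)}\ \frac{\big(\tau_m+(m-1)/\tau_m\big)^2}{m^2(\rho^{-1/m}-1)}. \tag{9}$$

The term $m=2$ equals $1/[4\sqrt\rho(1-\sqrt\rho)]>1$. It is the only term when $3/4<\epsilon<7/8$.

**Lemma 1** *Let $\epsilon>3/4$. For every $n$, we have $\nu^2\le\theta_1(\epsilon)$ on the convex hull of $\{\nu\le1\}$.*

The proof is in Section 6. The bound is attained for $n\ge\log_2(1/\rho)$, because the $m$th term of (9) is the value of $\nu^2$ at the average of the permutations of $(\tau_m,1/\tau_m,\dots,1/\tau_m)\in\mathbb R^m$, with all other coordinates zero.

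### 3.2. Computational Complexity

**Theorem 2** *Restrict problem (3) to $\mathrm{rank}(\mathbf Q_{ii})\le r$ for all $i$, with arbitrary cross-link covariances.*

*(a) If $r=1$ and $\epsilon\le3/4$, then factor $1+\delta$ is attainable in time polynomial in the input size and $\log(1/\delta)$. Moreover, every local maximizer is global.*

*(b) If $r\ge2$ or $\epsilon>3/4$, then for every fixed $N_t\ge2$ there is a constant factor greater than one that is NP-hard to attain.*

Rank-one direct links model negligible angular spread at the serving transmitter. The next theorem also treats Toeplitz covariances, which arise for uniform linear arrays with uncorrelated far-field scattering of any angular spread.

**Theorem 3** *Let $N_t$ be part of the input.*

*(a) For $\epsilon>3/4$, the instances with rank-one direct links have approximation threshold $\theta_1(\epsilon)$.*

*(b) For every $\epsilon\in(0,1)$, the instances in which all $\mathbf Q_{ki}$ are Toeplitz have approximation threshold*

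$$\theta_{\rm T}(\epsilon)=\frac{\epsilon}{(1-\epsilon)\ln\frac1{1-\epsilon}}.$$

*In both cases, each factor below the threshold is NP-hard for some constant $N_t$, which depends on that factor and on $\epsilon$.*

The same thresholds hold for the max-min rate $\ln(1+\Gamma^\star)$. The guarantees transfer because $\ln(1+x/\theta)\ge\theta^{-1}\ln(1+x)$. The hardness gaps transfer on multiplying all direct-link covariances by a small constant.

Section 4 proves the algorithmic claims. Sections 7 and 8 prove the hardness claims.

## 4. PROPOSED NORM-BASED ALGORITHM

### 4.1. Equivalent Formulation

Suppose that $\mathbf Q_{ii}=\boldsymbol q_i\boldsymbol q_i^H$. As in [1], rotating the phase of $\boldsymbol w_i$ makes $\boldsymbol q_i^H\boldsymbol w_i\ge0$ without changing any power. By (4), $\sqrt{\Gamma^\star}\ge t$ if and only if some feasible $\boldsymbol w$ satisfies

$$\mathrm{Re}(\boldsymbol q_i^H\boldsymbol w_i)\ge t\,\nu(\boldsymbol a_i(\boldsymbol w)),\qquad i=1,\dots,K. \tag{10}$$

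For $\epsilon\le3/4$, the right side is a monotone norm of nonnegative convex functions of $\boldsymbol w$. It is therefore convex, and (10) is an exact convex representation of the outage constraints.

This also rules out nonglobal local maxima. Suppose that $t=\sqrt{\Gamma(\boldsymbol w)}<\sqrt{\Gamma^\star}$. After phase rotations, $\boldsymbol w$ satisfies (10), and a global maximizer satisfies it strictly. All other points of the segment between them satisfy it strictly, so $\boldsymbol w$ is not a local maximizer.

### 4.2. Bisection Algorithm

To cover all $\epsilon$ at once, let $\hat\nu$ be a norm on $\mathbb R^K$ that is nondecreasing in each $|a_j|$. Assume that it is computable in time polynomial in the input size and the number of accurate bits, and that

$$\hat\nu\le\nu\le\Lambda\hat\nu \tag{11}$$

for a constant $\Lambda$. For $t\ge0$, define the concave function

$$G_t(\boldsymbol w)=\min_i\big\{\mathrm{Re}(\boldsymbol q_i^H\boldsymbol w_i)-t\,\hat\nu(\boldsymbol a_i(\boldsymbol w))\big\}.$$

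**Algorithm 1** Bisection for problem (3) with rank-one direct links

1. **Given** $\delta>0$, set $t_{\rm lo}:=0$, $t_{\rm hi}:=\max_i\sqrt{cP_i}\|\boldsymbol q_i\|/\sigma_i$, $\bar{\boldsymbol w}:=\mathbf 0$ and $\eta:=\delta\min_i\sigma_i/(4\Lambda\sqrt c)$.
2. **repeat**
3. Set $t:=(t_{\rm lo}+t_{\rm hi})/2$. Find a feasible $\boldsymbol w$ and a number $g$ within $\eta$ of both $G_t(\boldsymbol w)$ and the maximum of $G_t$ over the feasible set.
4. If $g\ge-\eta$, set $t_{\rm lo}:=t$ and $\bar{\boldsymbol w}:=\boldsymbol w$. Otherwise set $t_{\rm hi}:=t$.
5. **until** $t_{\rm hi}-t_{\rm lo}\le\delta/2$.
6. **Output** $\bar{\boldsymbol w}$.

**Proposition 1** *Algorithm 1 runs in time polynomial in the input size and $\log(1/\delta)$. Its output satisfies $\sqrt{\Gamma(\bar{\boldsymbol w})}\ge(\sqrt{\Gamma^\star}-\delta)/\Lambda$.*

*Proof:* Step 3 maximizes a concave function over a product of balls. This function is Lipschitz by (5) and (11), so the ellipsoid method performs the step in polynomial time [11, Sec. 4.3].

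Since $\nu(\boldsymbol a_i)\ge\sigma_i/\sqrt c$, initially $t_{\rm hi}\ge\sqrt{\Gamma^\star}$. This remains true, because $t\le\sqrt{\Gamma^\star}$ implies $\max G_t\ge0$. Every stored point has $G_t\ge-2\eta$. As $\hat\nu(\boldsymbol a_i)\ge\sigma_i/(\Lambda\sqrt c)$, it follows that

$$|\boldsymbol q_i^H\bar{\boldsymbol w}_i|\ge(t_{\rm lo}-\delta/2)\,\hat\nu(\boldsymbol a_i(\bar{\boldsymbol w})).$$

The stopping rule and (11) give the claim. ■

Full-power transmission along the $\boldsymbol q_i$ shows that $\log(1/\Gamma^\star)$ is at most polynomial in the input size. The additive error can thus be made a relative error. For $\epsilon\le3/4$, take $\hat\nu=\nu$, evaluated by bisection, and $\Lambda=1$. This proves Theorem 2(a). The same argument allows individual tolerances $\epsilon_i\le3/4$.

### 4.3. Efficient Implementation for $\epsilon>3/4$

Fix $\beta>0$ and let $M=\lceil Kc/\beta\rceil$. Define the levels $\ell_0(p)=\sqrt{pc/M}$ and $\ell_j(p)=\sqrt{e^{pc/M}-1}$ for $j\ge1$. Let $\mathcal D\subset\mathbb R^K$ be the union of the boxes $\{|a_j|\le\ell_j(p_j)\ \forall j\}$ over all nonnegative integers $p_j$ with $\sum_jp_j\le M+K$. Then

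$$\{F\le c\}\subseteq\mathcal D\subseteq\{F\le c+\beta\}\subseteq e^{\beta/(2\epsilon)}\{F\le c\}.$$

The first inclusion follows by rounding each term of $F$ up to a multiple of $c/M$. The last holds because, whenever $F(\boldsymbol a)\ge c$,

$$\boldsymbol a^T\nabla F(\boldsymbol a)=2a_0^2+2\sum_{j\ge1}(1-e^{-f(a_j)})\ge2(1-e^{-F(\boldsymbol a)})\ge2\epsilon.$$

Let $\hat\nu$ be the norm with unit ball $\mathrm{conv}\,\mathcal D$. By Lemma 1, it satisfies (11) with $\Lambda=e^{\beta/(2\epsilon)}\sqrt{\theta_1}$.

To evaluate $\hat\nu$, view the tuples $(p_j)$ as paths in a layered acyclic graph with a source and nodes $(j,p_0+\dots+p_j)$. By flow decomposition, $\hat\nu(\boldsymbol a)$ is the least value of a flow from the source to the last layer for which the flow-weighted sum of the levels in each layer $j$ is at least $|a_j|$. This is a linear program of polynomial size. Rounding the levels with a given relative error changes its value by a relative error of the same order. Taking $\beta$ small in Proposition 1 proves the algorithmic part of Theorem 3(a).

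### 4.4. Toeplitz Covariances

The algorithm for this class combines two known ideas. Let $\Gamma_{\rm ce}(\boldsymbol w)=\min_i\boldsymbol w_i^H\mathbf Q_{ii}\boldsymbol w_i/\|\boldsymbol a_i(\boldsymbol w)\|^2$ be the certainty-equivalent objective [7]. By (5),

$$c\,\Gamma_{\rm ce}\le\Gamma\le(\epsilon/\rho)\Gamma_{\rm ce},$$

so maximizing $\Gamma_{\rm ce}$ gives factor $\theta_{\rm T}$. Replacing $\boldsymbol w_i\boldsymbol w_i^H$ by $\mathbf W_i\succeq\mathbf 0$ turns this maximization into a bisection over semidefinite programs.

The relaxation is exact, by the spectral factorization argument used for linear arrays in [12]. Put $\boldsymbol v(\phi)=(e^{\mathrm il\phi})_{l=0}^{N_t-1}$. The Fejér–Riesz theorem gives a vector $\boldsymbol w_i$ with $\boldsymbol v(\phi)^H\mathbf W_i\boldsymbol v(\phi)=|\boldsymbol v(\phi)^H\boldsymbol w_i|^2$ for all $\phi$. Hence $\mathbf W_i$ and $\boldsymbol w_i\boldsymbol w_i^H$ have the same trace against every Toeplitz matrix, including the identity. After an arbitrarily small multiple of the identity is added to $\mathbf W_i$, polynomial root finding computes $\boldsymbol w_i$ to any accuracy. This proves the algorithmic part of Theorem 3(b).

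## 5. NUMERICAL VALUES AND DISCUSSIONS

The table evaluates the thresholds in Theorems 2 and 3.

| $\epsilon$ | 0.01 | 0.1 | 0.5 | 0.75 | 0.84 | 0.9 |
|---|---|---|---|---|---|---|
| Rank-one direct links | 1 | 1 | 1 | 1 | 1.042 | 1.156 |
| Toeplitz covariances | 1.005 | 1.055 | 1.443 | 2.164 | 2.865 | 3.909 |

At the 10% tolerance used in [3], rank-one direct links permit global optimization of (3). For Toeplitz covariances at that tolerance, the certainty-equivalent design loses at most about 0.23 dB of effective SINR. No polynomial-time method has a smaller worst-case loss unless $\mathrm P=\mathrm{NP}$.

These results concern the max-min problem and rate feasibility. Weighted sum rate maximization remains NP-hard with rank-one direct links, since it is so for $N_t=1$ [3, 4]. We have not determined the approximation thresholds of the hard classes for a fixed small $N_t$.

## 6. APPENDIX: PROOF OF LEMMA 1

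Replace $a_0$ by $l$ extra interference coordinates equal to $a_0/\sqrt l$. This map is linear, and it preserves $\nu$ in the limit $l\to\infty$. We may therefore omit $a_0$ and assume $n\ge2$.

Let $\mathcal B=\{\boldsymbol a\in\mathbb R^n:F(\boldsymbol a)\le c\}$, let $\Theta$ be the maximum of $\nu$ on $\mathrm{conv}\,\mathcal B$, and put $\omega=\rho^{-1/2}>2$. The midpoint in the proof of Theorem 1 gives

$$\Theta\ge\frac{\omega}{2\sqrt{\omega-1}}=\cosh\big(\tfrac12\ln(\omega-1)\big)>1. \tag{12}$$

Take a maximizer $\boldsymbol y$. After changing signs and deleting zero coordinates, we may assume that all its entries are positive. We show that they are equal.

*Step 1: optimality conditions.* Put $\boldsymbol z=\boldsymbol y/\Theta$ and $\boldsymbol\lambda=\nabla F(\boldsymbol z)$, so that $F(\boldsymbol z)=c$. Let $\mathcal M$ be the set of maximizers of $\boldsymbol\lambda^T\boldsymbol a$ on $\mathcal B$. The point $\boldsymbol y$ maximizes $F(\cdot/\Theta)$ on $\mathrm{conv}\,\mathcal B$. The first-order condition gives $\boldsymbol y\in\mathrm{conv}\,\mathcal M$, and the second-order condition gives

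$$\sum_jf''(z_j)(y_j'-y_j)^2\le0\qquad\text{for all }\boldsymbol y'\in\mathrm{conv}\,\mathcal M. \tag{13}$$

Each $\boldsymbol a\in\mathcal M$ satisfies $F(\boldsymbol a)=c$ and $\nabla F(\boldsymbol a)=\mu\boldsymbol\lambda$ for some $\mu>0$. In particular, its entries are positive. Moreover, $\nabla^2F(\boldsymbol a)$ is positive semidefinite on $\boldsymbol\lambda^\perp$, so at most one entry exceeds 1. Such an entry has its index in $T=\arg\max_j\lambda_j$, since otherwise a swap would increase $\boldsymbol\lambda^T\boldsymbol a$.

Let $J$ be the complement of $T$, let $m=|T|$, and choose $u\ge1$ with $f'(u)=\max_j\lambda_j$. Note that $f'(s)=f'(1/s)$ and that $f'$ is strictly increasing on $[0,1]$. For $j\in J$ we have $z_j<y_j\le1$, and hence $z_j<1/u$. For $j\in T$ we have $z_j\in\{u,1/u\}$.

Since $\boldsymbol y\notin\mathcal B$, applying (13) to a point of $\mathcal M$ shows that some $z_j\ge1$. This entry equals $u$. If $u>1$ and another entry in $T$ equals $1/u$, then swapping the two entries of $\boldsymbol y$ contradicts (13), because

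$$f''(u)+f''(1/u)=(1-u^2)f''(u)>0.$$

Thus $z_j=u$ throughout $T$.

*Step 2: an upper bound if $J\ne\emptyset$.* Choose $j\in J$ and $\boldsymbol a\in\mathcal M$ with $a_j\ge y_j>z_j$. The multiplier of $\boldsymbol a$ then satisfies $\mu>1$. Consequently $u>1$, and $1/u<a_i<u$ for every $i\in T$.

Let $\boldsymbol y'$ be the average of $\boldsymbol a$ over the permutations of $T$, and put $\boldsymbol d=\boldsymbol y'-\boldsymbol y$. Then $\boldsymbol\lambda^T\boldsymbol d=0$, and $\boldsymbol d$ equals a constant $d_T<0$ on $T$. By Cauchy–Schwarz and (13),

$$m^2f'(u)^2d_T^2=\Big(\sum_{j\in J}f'(z_j)d_j\Big)^2\le m|f''(u)|d_T^2\sum_{j\in J}\frac{f'(z_j)^2}{f''(z_j)}.$$

With $x=u^2$, this says that $\sum_Jz_j^2/(1-z_j^2)\ge mx/(x-1)$. Since $z_j^2<1/x$ on $J$, we obtain $\sum_Jz_j^2\ge m$. On $J$ we also have $z_j^2/(1+z_j^2)\ge z_j^2x/(1+x)$ and $\ln(1+z_j^2)\ge z_j^2\,x\ln(1+1/x)$. Therefore

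$$\boldsymbol\lambda^T\boldsymbol z\ge\frac{4mx}{1+x},\qquad \omega^2=e^{F(\boldsymbol z)}\ge(1+x)(1+1/x)^x. \tag{14}$$

Since $\boldsymbol\lambda^T\boldsymbol a=\Theta\boldsymbol\lambda^T\boldsymbol z$ and $F(\boldsymbol a)=F(\boldsymbol z)$,

$$(\Theta-1)\boldsymbol\lambda^T\boldsymbol z=\sum_j\big[f(z_j)+f'(z_j)(a_j-z_j)-f(a_j)\big].$$

The terms in $J$ are nonpositive, by convexity of $f$ on $[0,1]$. With $s=\ln u>0$, each term in $T$ is at most

$$\int_{1/u}^u(f'(v)-f'(u))\,dv=2(s-\tanh s).$$

Using (14), we conclude that

$$\Theta-1\le e^{-s}(s\cosh s-\sinh s)=s^2e^{-s}\Sigma,\qquad \Sigma=\sum_{l\text{ odd}}\frac{s^l}{(l+2)\,l!}. \tag{15}$$

*Step 3: the bound contradicts (12).* Suppose first that $x\le4$. Termwise, $\Sigma\le\frac13\sinh s$, so $\Theta-1\le s^2(1-1/x)/6\le s^2/8$. But (14) gives $\omega^2\ge2(1+u^2)\ge(1+u)^2$. Then (12) gives $\Theta\ge\cosh(s/2)>1+s^2/8$, a contradiction.

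Suppose next that $x>4$. Comparing series,

$$e^s-7\Sigma\ge\Big(1-\frac{2s}3\Big)^2+s^2\Big(\frac1{18}-\frac s{15}+\frac{s^2}{24}\Big)>0,$$

so $\Theta-1<s^2/7$. Since $(5/4)^4>2.44$, (14) gives $\omega^2\ge2.44(1+u^2)\ge(1+1.2u)^2$. Thus $\ln(\omega-1)\ge s+0.18$, and (12) yields

$$\Theta-1\ge\frac{(s+0.18)^2}8+\frac{s^4}{384}\ge s^2\Big(\frac18+\frac{0.045}s+\frac{s^2}{384}\Big).$$

By the arithmetic-geometric mean inequality, the last two terms in parentheses sum to at least $3(0.0225^2/384)^{1/3}>0.03$. Hence $\Theta-1>0.155s^2$, again a contradiction.

*Step 4: evaluation.* We have shown that $J=\emptyset$. Thus $\boldsymbol z=(u,\dots,u)\in\mathbb R^m$ with $u^2=\rho^{-1/m}-1\ge1$, and so $m\le\log_2(1/\rho)$. Any $\boldsymbol a\in\mathcal M$ has all $f'(a_j)$ equal and at most one entry above 1. It is not constant, since otherwise $\boldsymbol a=\boldsymbol z$ and $\Theta=1$. Hence $m\ge2$, and $\boldsymbol a$ is a permutation of $(\tau_m,1/\tau_m,\dots,1/\tau_m)$. Finally,

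$$\Theta=\frac{\boldsymbol\lambda^T\boldsymbol a}{\boldsymbol\lambda^T\boldsymbol z}=\frac{\tau_m+(m-1)/\tau_m}{mu}\le\sqrt{\theta_1(\epsilon)}.\qquad■$$

## 7. APPENDIX: PROOF OF THEOREM 2(b)

In this section and the next, all $P_i=1$ and unspecified cross links are zero. Each reduction uses a fixed finite list of covariance matrices and positive noise variances. Each also has a bounded number of interferers per receiver, and produces a constant gap. By uniform continuity, the gap survives rational approximation of the listed data within their class. We may therefore use real data.

As in [4], we reduce from 3-SAT, with three distinct variables per clause. Padding with zeros lets us take $N_t=2$. Write $\boldsymbol e_l$ for the standard basis vectors and $\mathbf 1$ for the all-ones vector. Choose $M\in(1,1/\rho)$. There are two types of user.

- A *source* hears no interference and has noise variance $c$. Its effective SINR equals its signal power.
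- A *monitor* causes no interference, has direct covariance $\boldsymbol e_1\boldsymbol e_1^T$, and has noise variance $c-\ln M$. Its best beamformer is $\boldsymbol e_1$. Its effective SINR is then at least 1 exactly when its interference powers satisfy $\prod_k(1+I_k)\le M$.

Each variable gets two sources, with beamformers $\boldsymbol w,\boldsymbol w'$, and two monitors. The monitors hear the two sources through the covariance pairs $(\mathbf G_1,\mathbf G_2)$ and $(\mathbf G_2,\mathbf G_1)$, specified below. In both cases, all four users reach SINR 1 if $\boldsymbol w=\boldsymbol w'\in\{\boldsymbol e_1,\boldsymbol e_2\}$. We show that they all reach SINR 1 only if $\boldsymbol w$ equals $\boldsymbol e_1$ or $\boldsymbol e_2$ up to phase.

*Case $r=1$, $\epsilon>3/4$.* Take $M>4$, and $\tau>1$ with $\tau+1/\tau=\sqrt M$. Sources have direct covariance $\mathbf 1\mathbf 1^T$. Let $\mathbf G_l=\boldsymbol g_l\boldsymbol g_l^T$, where $\boldsymbol g_1=(\tau,1/\tau)^T$ and $\boldsymbol g_2=(1/\tau,\tau)^T$. By (7), the two interference amplitudes at each monitor sum to at most $\sqrt M$. On the other hand,

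$$|\boldsymbol g_1^T\boldsymbol w|+|\boldsymbol g_2^T\boldsymbol w|\ge\sqrt M\,|\mathbf 1^T\boldsymbol w|\ge\sqrt M,$$

and the same holds for $\boldsymbol w'$. All these inequalities must be equalities. By (7), the amplitudes at each monitor have product 1, so they are $\tau$ and $1/\tau$. Also, $\boldsymbol g_1^T\boldsymbol w$ and $\boldsymbol g_2^T\boldsymbol w$ have a common phase. Up to that phase, they equal $(\tau,1/\tau)$ or $(1/\tau,\tau)$, which proves the claim.

*Case $r\ge2$.* Sources have direct covariance $\mathbf I$, and $\mathbf G_l=(M-1)\boldsymbol e_l\boldsymbol e_l^T$. Reaching SINR 1 forces $\|\boldsymbol w\|=\|\boldsymbol w'\|=1$, so the four interference powers sum to $2(M-1)$. The two powers at each monitor satisfy $I+I'+II'\le M-1$. They must therefore be $0$ and $M-1$, which proves the claim.

Let $\boldsymbol e_1$ and $\boldsymbol e_2$ encode the truth values. Each clause gets a monitor that hears the first source of each of its variables through $(\sqrt M-1)\boldsymbol e_l\boldsymbol e_l^T$, where $\boldsymbol e_l$ falsifies the corresponding literal. Under a truth assignment, this monitor reaches SINR 1 exactly when at most two literals are false. A satisfiable formula thus gives $\Gamma^\star\ge1$.

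Conversely, suppose that $\Gamma(\boldsymbol w)\ge1-\delta$. By compactness of the fixed variable gadget, every first source is close to $\boldsymbol e_1$ or $\boldsymbol e_2$ up to phase, with an error that tends to zero with $\delta$. Round to the nearest truth values. By continuity, the monitor of a violated clause would have SINR bounded away from 1 from below. Hence the formula is satisfiable once $\delta$ is below a constant independent of the formula. ■

## 8. APPENDIX: PROOF OF HARDNESS IN THEOREM 3

### 8.1. A Combinatorial Gap Problem

Write $[L]=\{1,\dots,L\}$, and $x(A)=\sum_{a\in A}x(a)$ for $x\in\mathbb R^L$. We use the standard hardness of Label Cover [13, 14]. For every $\eta>0$ there is an $L$ with the following property. Given a bipartite graph $(U,Z,E)$ and maps $\pi_e:[L]\to[L]$, call an edge $e=(u,z)$ satisfied by a labeling $\ell$ if $\pi_e(\ell(z))=\ell(u)$. It is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $\eta$ can.

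A *test* on a set $V$ consists of distinct elements $v_1,\dots,v_m\in V$ and sets $A_1,\dots,A_m\subseteq[L]$. The next lemma adapts Feige's multi-prover approach to set cover [15]. Its last step is a vertex rounding argument of the kind used in [16].

**Lemma 2** *Fix $m\ge2$, $C\ge1$ and $\delta\in(0,1)$. There is an $L$ such that, given $V$ and a list of tests, it is NP-hard to distinguish the following cases.*

*YES: some labeling $\ell:V\to[L]$ has $\ell(v_j)\in A_j$ for at most one $j$ in every test.*

*NO: whenever vectors $x_v\in\mathbb R^L$ satisfy $x_v([L])=1$ and $x_v(A)\le C$ for all $v$ and $A$, some test has $x_{v_j}(A_j)\ge(1-\delta)/m$ for all $j$.*

*Proof:* Put $\beta=\delta/m^2$, and take Label Cover with $\eta=\beta^2/(mC)^2$. Let $V=Z\times[m]$. For every $u\in U$, every tuple of edges $e_j=(u,z_j)$, $j\in[m]$, with repetitions allowed, and all pairwise disjoint $D_1,\dots,D_m\subseteq[L]$, include the test

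$$v_j=(z_j,j),\qquad A_j=\pi_{e_j}^{-1}(D_j).$$

The list has polynomial size. A labeling that satisfies all edges gives the YES case.

Suppose instead that at most a fraction $\eta$ of the edges can be satisfied, and let the $x_v$ be as in the NO case. Let $p_v$ be the probability vector proportional to the positive part $x_v^+$, so that $x_v^+\le Cp_v$. Draw $u$ with probability proportional to its degree, and then draw $m$ independent uniform edges $e_j$ at $u$. Define $\mu_j(a)=x_{v_j}(\pi_{e_j}^{-1}(a))$.

For fixed $j\ne l$, form a random labeling as follows. Label each $z$ by a sample from $p_{(z,j)}$. Label each $u$ by choosing a uniform edge $e=(u,z)$ and applying $\pi_e$ to an independent sample from $p_{(z,l)}$. The expected fraction of satisfied edges is at least $C^{-2}\,\mathbb E\sum_a\mu_j(a)^+\mu_l(a)^+$, and it is at most $\eta$. Summing over the pairs shows that some tuple of edges satisfies

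$$\sum_{j\ne l}\sum_a\mu_j(a)^+\mu_l(a)^+\le\beta^2.$$

For this tuple, each label $a$ has at most one index $j$ with $\mu_j(a)>\beta$.

Consider the polytope

$$\phi_{ja}\ge0,\qquad \sum_j\phi_{ja}=1\ \ (a\in[L]),\qquad \sum_a\phi_{ja}\mu_j(a)=\frac1m\ \ (j\in[m]).$$

It contains the point $\phi\equiv1/m$. A vertex has at most $L+m$ nonzero entries, so it splits at most $m$ labels between several indices. Put each unsplit label in the set $D_j$ of its index. Put a split label $a$ in $D_j$ if $\mu_j(a)>\beta$, and discard it if there is no such $j$. Each index loses at most $\beta$ per split label. Hence $\mu_j(D_j)\ge1/m-m\beta=(1-\delta)/m$ for all $j$. ■

### 8.2. The Network

Let $\mathbf 1_A$ be the indicator vector of $A$. The two parts of Theorem 3 use the following parameters.

*Part (a).* Let $m$ attain the maximum in (9), and put $\tau=\tau_m$ and $\Lambda=\sqrt{\theta_1}$. All direct covariances are $\mathbf 1\mathbf 1^T$. Define

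$$\mathbf G(A)=\boldsymbol g_A\boldsymbol g_A^T,\qquad \boldsymbol g_A=\tau^{-1}\mathbf 1+(\tau-\tau^{-1})\mathbf 1_A.$$

*Part (b).* Let $m\ge2$ be arbitrary. All direct covariances are $\mathbf I$. Define

$$\mathbf G(A)=\frac\epsilon\rho\,\mathrm{Diag}(\mathbf 1_A),\qquad \Lambda^2=\frac{\epsilon/\rho}{m(\rho^{-1/m}-1)}.$$

Here $\Lambda\ge1$, and $\Lambda^2\to\theta_{\rm T}$ as $m\to\infty$. Conjugation by the unitary Fourier matrix preserves $\Gamma^\star$ and makes all diagonal matrices circulant, hence Toeplitz. We may thus work with the diagonal matrices.

Take an instance of Lemma 2 with $C=\Lambda$, and set $N_t=L$. A *cluster* is a set of users indexed by $V$. We arrange clusters in a rooted tree of constant depth $H$, so that any excess interference compounds from level to level.

Root receivers hear no interference and have noise variance $c$. All other receivers have a small noise variance $\sigma^2$. Every nonleaf cluster has one child for each test. All receivers of that child hear the transmitters $v_1,\dots,v_m$ of the parent through $\mathbf G(A_1),\dots,\mathbf G(A_m)$. In part (a), there is also one child for each pair $(v,A)$ with $v\in V$ and $A\subseteq[L]$. Its receivers hear only transmitter $v$ of the parent, through $(\epsilon/\rho)\mathbf 1_A\mathbf 1_A^T$. The network has polynomial size.

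*YES case.* In every cluster, set $\boldsymbol w_v=\boldsymbol e_{\ell(v)}$. All signal powers equal 1, and root users have SINR 1. Up to order, the interference amplitudes at any other receiver are bounded entrywise by $(\tau,1/\tau,\dots,1/\tau)$ or by $(\sqrt{\epsilon/\rho},0,\dots,0)$. Without noise, both vectors have $\nu=1$. A sufficiently small constant $\sigma$ therefore gives

$$\Gamma^\star\ge1-\delta. \tag{16}$$

*NO case.* Take optimal beamformers and put $t=\sqrt{\Gamma^\star}>0$. Consider a nonleaf cluster whose smallest signal amplitude is $s>0$. We claim that all receivers in one of its children have

$$\nu\ge(1-\delta)\Lambda s. \tag{17}$$

In part (a), set $x_v=\mathrm{Re}(\boldsymbol w_v/\mathbf 1^T\boldsymbol w_v)$. Then $x_v([L])=1$, and $|\boldsymbol g^T\boldsymbol w_v|\ge s|\boldsymbol g^Tx_v|$ for every real vector $\boldsymbol g$. If some $x_v(A)>\Lambda$, the child $(v,A)$ satisfies (17). Otherwise, Lemma 2 gives a test for which all $m$ interference amplitudes are at least

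$$s\Big(\frac1\tau+\Big(\tau-\frac1\tau\Big)\frac{1-\delta}m\Big)\ge(1-\delta)\Lambda s\sqrt{\rho^{-1/m}-1}.$$

In part (b), set $x_v(a)=|w_v(a)|^2/\|\boldsymbol w_v\|^2$. These are probability vectors, so Lemma 2 gives a test for which all $m$ amplitudes are at least

$$s\sqrt{\frac{(1-\delta)\epsilon}{m\rho}}\ge(1-\delta)\Lambda s\sqrt{\rho^{-1/m}-1}.$$

Without noise, $m$ amplitudes equal to $\sqrt{\rho^{-1/m}-1}$ have $\nu=1$. Monotonicity and homogeneity now prove (17) in both parts.

Every user in this child must have signal amplitude at least $t(1-\delta)\Lambda s$. The root has $s\ge t$, and no signal amplitude exceeds $\sqrt L$. Following such children down to a leaf gives

$$\big(t(1-\delta)\Lambda\big)^{H+1}\le\Lambda\sqrt L.$$

Since $L$ and $\Lambda$ do not depend on $H$, a sufficiently large constant $H$ yields

$$\Gamma^\star\le\frac{(1+\delta)^2}{(1-\delta)^2\Lambda^2}. \tag{18}$$

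By (16) and (18), every factor below $(1-\delta)^3\Lambda^2/(1+\delta)^2$ is NP-hard to attain. Taking $\delta$ small, and $m$ large in part (b), completes the proof. ■

## 9. REFERENCES

[1] A. Wiesel, Y. C. Eldar, and S. Shamai, "Linear precoding via conic optimization for fixed MIMO receivers," *IEEE Trans. Signal Process.*, vol. 54, 2006.

[2] Y.-F. Liu, Y.-H. Dai, and Z.-Q. Luo, "Coordinated beamforming for MISO interference channel: Complexity analysis and efficient algorithms," *IEEE Trans. Signal Process.*, vol. 59, 2011.

[3] W.-C. Li, T.-H. Chang, C. Lin, and C.-Y. Chi, "Outage constrained weighted sum rate maximization for MISO interference channel by pricing-based optimization," in *Proc. IEEE ICASSP*, 2013.

[4] W.-C. Li, T.-H. Chang, and C.-Y. Chi, "Multicell coordinated beamforming with rate outage constraint—Part I: Complexity analysis," *IEEE Trans. Signal Process.*, vol. 63, 2015; arXiv:1405.2982.

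[5] W.-C. Li, T.-H. Chang, C. Lin, and C.-Y. Chi, "Coordinated beamforming for multiuser MISO interference channel under rate outage constraints," *IEEE Trans. Signal Process.*, vol. 61, 2013; arXiv:1108.4475.

[6] W.-C. Li, T.-H. Chang, and C.-Y. Chi, "Multicell coordinated beamforming with rate outage constraint—Part II: Efficient approximation algorithms," *IEEE Trans. Signal Process.*, vol. 63, 2015; arXiv:1405.2984.

[7] S. Kandukuri and S. Boyd, "Optimal power control in interference-limited fading wireless channels with outage-probability specifications," *IEEE Trans. Wireless Commun.*, vol. 1, 2002.

[8] X. Zhai, C. W. Tan, Y. Huang, and B. D. Rao, "Transmit beamforming and power control for optimizing the outage probability fairness in MISO networks," *IEEE Trans. Commun.*, vol. 65, 2017.

[9] R. Henrion and C. Strugarek, "Convexity of chance constraints with independent random variables," *Comput. Optim. Appl.*, vol. 41, 2008.

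[10] Y. Laguel, W. van Ackooij, J. Malick, and G. Ramalho, "On the convexity of level-sets of probability functions," arXiv:2102.04052, 2021.

[11] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[12] E. Karipidis, N. D. Sidiropoulos, and Z.-Q. Luo, "Far-field multicast beamforming for uniform linear antenna arrays," *IEEE Trans. Signal Process.*, vol. 55, 2007.

[13] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, vol. 45, 1998.

[14] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, 1998.

[15] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, 1998.

[16] J. K. Lenstra, D. B. Shmoys, and É. Tardos, "Approximation algorithms for scheduling unrelated parallel machines," *Math. Program.*, vol. 46, 1990.
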